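# Causal Spike Timing Dependent Plasticity with Exponential Gain Preserves Overlapping Attractor Memories in Nonlinear Poisson Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that uses its memories passes through states with very different firing rates, and its synapses remain plastic in all of them. We determine which forms of spike timing dependent plasticity (STDP) leave a trained set of overlapping assemblies intact in every such state. We study large, randomly diluted networks of nonlinear Poisson neurons with weak, exponentially filtered synapses, fixed global inhibition, and a slow, additive, nearly balanced Hebbian pair rule. Two conditions are together necessary and sufficient for retention at all coupling strengths: the STDP window is antisymmetric (causal) to leading order, and the firing rate is an exponential function of the input. When both hold and the bias toward depression lies in an explicit interval, the trained weights are locally stable for arbitrary overlaps, in every uniformly stable state of bounded activity, and under any sufficiently slow schedule of recall. When either fails, some assembly structure is unstable at every large enough coupling, however the bias and the inhibition are set. As an application, $N$ neurons retain of order $N^2/M^2$ random assemblies of size $M$ as attractors for a superpolynomial time, for $M$ between a power of $\log N$ and $N/\log^2N$. The proofs treat the stochastic spiking process and include motifs of all orders. We do not address how the assemblies are first learned.

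## I. Introduction

Neuronal assemblies are a standard model of associative memory [1], and assemblies that represent different items can share neurons [2]. The activity that expresses a memory also drives plasticity in the synapses that store it. A theory of assemblies must therefore explain why ongoing activity neither erases them nor joins them together.

Two lines of work address this problem. In the first, assemblies are attractors with elevated firing rates, and simulations show that combinations of plasticity mechanisms can maintain them [3,4]. In the second, plasticity is driven by spike time correlations [5], which are expanded in network motifs [6,7]. This gives analytical theories of assemblies that reinforce themselves during asynchronous activity [8,9].

Yang and Doiron [10] recently identified a reason why causal STDP should tolerate overlap. Shared neurons produce correlations that are even in the time lag, and an odd window integrates these to zero. Their theory treats two equal assemblies, keeps motifs up to second order, and uses homeostasis to hold all excitatory neurons at one rate. They left open the case of many unequal assemblies, and the question of how many can be kept apart while still supporting pattern completion.

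Pattern completion changes the problem. During recall some neurons fire quickly and others are almost silent, so they differ in both their fluctuations and their responses. The motif coefficients then depend on the neurons involved and on the memory being recalled. A rule that protects the weights in one state need not protect them in another.

We classify the rules and gain functions that protect the weights in all stable states, for nonlinear Poisson networks with weak synapses, fixed inhibition and slow, additive, nearly balanced pair-based plasticity. Causality alone is insufficient. It must be combined with an exponential gain function, and this combination works for every assembly structure (Theorem 1). Every other combination fails on some structure at strong coupling (Theorem 2). We then exhibit a network in which the causal rule retains $N^2/16M^2$ attractors, while any fixed admixture of the acausal rule of Ref. [10] destabilizes the weights (Theorem 3).

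The closest earlier work, besides Ref. [10], is that of Wei and Koulakov [11]. They argued that STDP with potentiating and depressing lobes can sustain unvisited attractors, using orthogonal patterns and a rate model linearized with a single gain. Ravid Tannenbaum and Burak [7] obtained the drift to all orders in linear Poisson networks and noted the antisymmetry of its coefficients for odd windows. The covariance formula we use is the familiar one of linear response theory [12–14], and population fluctuations of nonlinear Poisson networks have been treated rigorously [15]. Our argument requires this formula for each single synapse of a plastic, multistable network, with an error smaller than that synapse's own effect. We prove it in that form.

## II. Results

### A. Model Framework

#### 1. Neuronal Dynamics

Time is measured in units of the synaptic time constant. Neuron $i\in\{1,\dots,N\}$ has spike count $y_i(t)$ and fires with intensity $\nu_i(t)=\phi(u_i(t-))$. The gain function $\phi$ is positive and $C^3$, with $\phi'>0$. The inputs obey

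$$
du_i=(b_i-u_i)\,dt+\sum_j J_{ij}(t-)\,dy_j,\qquad J_{ij}=\frac{W_{ij}-\gamma}{M}. \tag{1}
$$

Here $b_i$ is an external bias, $W_{ij}$ is the plastic weight from $j$ to $i$, and $\gamma\ge0$ is a global inhibition. The large integer $M$ sets the scale of the number of active neurons. Section II G replaces $\gamma$ by spiking inhibitory neurons.

#### 2. Synaptic Weight Dynamics

Each ordered pair $i\ne j$ has a synapse independently with probability $p_0\in(0,1]$. Absent synapses have $W_{ij}=0$. Every pair of spikes with lag $s=t_{\rm post}-t_{\rm pre}$ changes the weight by $\eta L(s)$ at the time of the later spike, after which the weight is clipped to $[0,w]$. As in Refs. [8,10], potentiation and depression nearly balance:

$$
L=L_0-\frac{\theta}{M}L_1,\qquad \int L_0=0,\qquad\int L_1=1 .
$$

The parameter $\theta$ is the bias toward depression. The forward and backward coefficients are

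$$
S^f=\int_0^\infty L_0(s)e^{-s}ds,\qquad S^b=\int_0^\infty L_0(-s)e^{-s}ds .
$$

We call the rule *Hebbian* if $S^f>0$, and *causal* if $L_0$ is odd almost everywhere.

#### 3. Assemblies and Activity States

An assembly structure is any family of sets of neurons. Put $A_{ij}=1$ if some assembly contains both $i$ and $j$ (allowing $i=j$), and $A_{ij}=0$ otherwise. In the trained network, a synapse with $A_{ij}=1$ is *strong*, with one exception: if the reverse synapse also exists, a fair coin selects which of the two is strong. All other synapses are *weak*. The exception reflects the competition between reciprocal synapses under causal STDP [16].

The trained weights $W^*$ equal $w$ on strong synapses and $0$ elsewhere. With $p=p_0-p_0^2/2$, the trained and mean couplings are

$$
J^*_{ij}=\frac{W^*_{ij}-\gamma}{M},\qquad \bar J_{ij}=\frac{pwA_{ij}-\gamma}{M}.
$$

The matrix $\bar J$ is symmetric, although no two neurons are joined by strong synapses in both directions.

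Our results involve three absolute constants: a small $\varepsilon>0$, a large $C_0$, and a large $M_0$. We assume $M\ge M_0$, put $\Lambda=M^\varepsilon$, and assume $N\le e^\Lambda$. A number $B\in[2,\Lambda]$ bounds the parameters:

$$
B^{-1}\le w\le B,\qquad \gamma,|\theta|\le B,\qquad |L_0(s)|,|L_1(s)|\le Be^{-|s|/B}.
$$

A *state* is a vector $\bar u$ of inputs. It has rates $\bar r_i=\phi(\bar u_i)$, gains $\bar g_i=\phi'(\bar u_i)$ and relative gains $\bar\chi_i=\bar g_i/\bar r_i$. We write $\bar R,\bar G$ for the diagonal matrices of rates and gains. The state is a mean field fixed point for the bias $b=\bar u-\bar J\bar r$. Distinct stable states with the same bias are coexisting attractors.

Fix a lower bound $\rho\in[e^{-B},1]$ on the rates. A state is *admissible* if:

- **(A1)** $\|\bar u\|_\infty\le B$, $\ \rho\le\bar r_i\le B$, and $\sum_i\bar r_i\le BM$.
- **(A2)** $\phi$ and its first three derivatives are at most $B\bar r_i$ in absolute value within distance $1/B$ of $\bar u_i$.
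- **(A3)** Every eigenvalue of $\mathcal J=\bar G^{1/2}\bar J\bar G^{1/2}$ is at most $1-1/B$.

Condition (A3) is linear stability with a margin. It does not require the motif expansion to converge.

### B. The Fate of Assembly Structure

Set

$$
\delta=B^{-C_0},\qquad T=M^3\rho^{-4},\qquad 0<\eta\le\rho^4M^{-7},\qquad t_*=\frac{8BM}{\eta\rho^2}.
$$

A *repertoire* is a list of at most $e^{\Lambda^2}$ admissible states, chosen independently of the random synapses. Time is divided into epochs of length $T$. In each epoch the network is either left alone or cued to a state $\bar u$ of the repertoire.

A *cue* sets the bias to that of $\bar u$. For the first $\Lambda$ time units of the epoch it also forces Poisson firing at rates $r^{\rm cue}\in[0,B]^N$ that satisfy

$$
\sum_i r_i^{\rm cue}\le BM,\qquad\|J^*(r^{\rm cue}-\bar r)\|_\infty\le\delta .
$$

The choice $r^{\rm cue}=\bar r$ always qualifies, and Section II F gives partial cues.

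A *run* starts with a cue, with $\|u(0)\|_\infty\le B$, and with all weights within $\delta/2$ of $W^*$. Later cues may be chosen by any rule that depends only on the past. The run **retains** the structure if, for all $t\le e^{\Lambda^2}$:

1. every weight is within $\delta$ of its trained value, and within $M^{-2}$ of it once $t\ge t_*$;
2. outside cues, $\|u(t)-\bar u\|_\infty\le1/B$, where $\bar u$ is the state last cued.

Thus retention includes the correction of small errors in the weights.

The *resting run* in a state starts at $W^*$, has $\eta=\rho^4M^{-7}$, and is cued to that state once and then left alone. It **loses** the structure if some weight moves farther than $\delta$ from its trained value by time $t_*$.

**Theorem 1 (sufficiency).** *Under the assumptions above, let $L_0$ be causal, let $\phi(u)=\phi_0e^{\beta u}$ within distance $1/B$ of the inputs in the repertoire, and let*

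$$
B^{-1}\le\theta\le\beta S^fw-B^{-1}.
$$

*Then, for every assembly structure, every run retains the structure with probability at least $1-e^{-\Lambda^2}$.*

The interval for $\theta$ does not involve the assemblies, their overlaps or the state. No assembly ever needs to be reactivated.

**Theorem 2 (necessity).** *Fix $p_0$, $\phi$, exponentially decaying $L_0,L_1$ with $L_0$ Hebbian, and an open interval $\mathcal U$. Suppose that $L_0$ is not causal, or that $\phi'/\phi$ is not constant on $\mathcal U$. Then for every sufficiently large $w$, every $\gamma\ge0$ and every $\theta\in\mathbb R$, the following holds with $M=N$ and suitable fixed $B,\rho$. There are a fixed number of assemblies, and an admissible state with all inputs in $\mathcal U$, for which the resting run loses the structure with probability tending to $1$ as $N\to\infty$.*

### C. Mean Field Theory of Synaptic Weight Dynamics

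Consider a coupling matrix $J$ and a fixed point with rates $r$, gains $g$ and relative gains $\chi$. The linear response of input $i$ to a spike of neuron $j$ is $H_{ij}(s)$, where

$$
H(s)=e^{s(JG-I)}J .
$$

For $i\neq j$ and $s>0$, define

$$
c_{ij}(s)=M\chi_iH_{ij}(s)+M\chi_i\chi_j\int_0^\infty\big[H(\sigma+s)RH(\sigma)^{\mathsf T}\big]_{ij}\,d\sigma,\qquad c_{ij}(-s)=c_{ji}(s). \tag{2}
$$

This is the linear response cross-covariance divided by $r_ir_j/M$. The first term sums all chains from $j$ to $i$, and the second sums all common inputs.

Bars denote these quantities for $\bar J$ and $\bar u$. Put $\Phi_{ij}=\int L_0\,\bar c_{ij}$ and

$$
D_{ij}=-\theta+S^f\bar\chi_i\,(W^*_{ij}-pwA_{ij})+S^b\bar\chi_j\,(W^*_{ji}-pwA_{ij})+\Phi_{ij}. \tag{3}
$$

In Methods we show that, near $W^*$, an individual weight drifts at speed approximately $\eta\,\bar r_i\bar r_jD_{ij}/M$. This leads to the following criterion, valid for every gain function and window of Section II A.

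**Proposition 1.** *Outside an event of probability at most $e^{-\Lambda^2}$, the following implications hold.*

*(a) If, in every state of the repertoire, $D_{ij}\ge1/B$ on strong synapses and $D_{ij}\le-1/B$ on weak synapses, then the run retains the structure.*

*(b) If, in some state, a strong synapse has $D_{ij}\le-1/B$ or a weak synapse has $D_{ij}\ge1/B$, then the resting run in that state loses the structure.*

The two failures in (b) are the onset of fading and the onset of fusion.

### D. Causal Learning with Exponential Gain Cancels Motifs of All Orders

*Proof of Theorem 1.* Since $\bar J$ is symmetric, so is every matrix $(\bar J\bar G)^n\bar J$. Hence $\bar H(s)$ is symmetric. Exponential gain gives $\bar\chi_i=\beta$ for all $i$, so $\bar R=\bar G/\beta$ and

$$
\bar H(\sigma+s)\bar R\bar H(\sigma)^{\mathsf T}=\beta^{-1}e^{(2\sigma+s)(\bar J\bar G-I)}\bar J\bar G\bar J .
$$

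This matrix is also symmetric. Equation (2) now gives $\bar c_{ij}(s)=\bar c_{ji}(s)=\bar c_{ij}(-s)$, however different the rates of $i$ and $j$ may be.

An odd window therefore has $\Phi_{ij}=0$. It also has $S^b=-S^f$, so

$$
D_{ij}=-\theta+\beta S^f\,(W^*_{ij}-W^*_{ji}). \tag{4}
$$

On a strong synapse this equals $\beta S^fw-\theta\ge1/B$. On a weak synapse it is at most $-\theta\le-1/B$. Proposition 1(a) applies. ∎

### E. Every Other Combination Allows Fusion or Fading

*Proof of Theorem 2.* Let $\mathcal L_\pm(\kappa)=\int_0^\infty L_0(\pm s)e^{-\kappa s}ds$. For inputs $u_0,u_a,u_b\in\mathcal U$ with relative gains $\chi_0,\chi_a,\chi_b$, define

$$
h(\kappa)=\chi_0\,\frac{\chi_a[\mathcal L_+(\kappa)-\mathcal L_+(1)]+\chi_b[\mathcal L_-(\kappa)-\mathcal L_-(1)]}{1-\kappa}+\chi_a\chi_b\,\frac{\mathcal L_+(\kappa)+\mathcal L_-(\kappa)}{2\kappa}. \tag{5}
$$

*Step 1: some choice of inputs and of $\kappa\in(0,1)$ has $h(\kappa)\ne0$.* Suppose not, and put $\mathcal E=\mathcal L_++\mathcal L_-$. Taking the three inputs equal gives $\mathcal E(\kappa)=2\kappa\,\mathcal E(1)/(1+\kappa)$. By analyticity this holds for all $\kappa>0$. Since $\mathcal E(\kappa)\to0$ as $\kappa\to\infty$, we get $\mathcal E\equiv0$, so $L_0$ is odd. Equation (5) then reduces to

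$$
h(\kappa)=\chi_0(\chi_a-\chi_b)\,\frac{\mathcal L_+(\kappa)-\mathcal L_+(1)}{1-\kappa}.
$$

The analytic function $\mathcal L_+$ is not constant, because $\mathcal L_+(1)=S^f>0$ and $\mathcal L_+(\infty)=0$. Hence $\chi_a=\chi_b$ for all $u_a,u_b\in\mathcal U$. This contradicts the hypothesis. Fix inputs and $\kappa$ with $h(\kappa)\neq0$, and put $r_0=\phi(u_0)$ and $g_0=\phi'(u_0)$.

*Step 2: the network.* Let $n$ be an even integer nearest to $pwg_0/(1-\kappa)$, and put $\kappa_w=1-pwg_0/n$. Then $\kappa_w\to\kappa$ as $w\to\infty$.

Take three probe groups $a,b,b'$, each containing a small fraction $x$ of the neurons. Divide the remaining neurons into equal groups $O_1,\dots,O_n$. The assemblies are $a\cup O_k$ and $b\cup O_k$ for $k\le n/2$, and $b'\cup O_k$ for $k>n/2$. We may later add one of $a\cup b$ and $a\cup b'$. The state has input $u_a$ on $a$, input $u_b$ on $b$ and $b'$, and input $u_0$ on every $O_k$.

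The matrix $N\bar J$ is constant on blocks. Its spectral data and the numbers $\Phi_{ij}$ therefore depend only on the group fractions, and do so continuously while the state is stable. We compute at $x=0$, where all sums over intermediate neurons run over $O=\bigcup_kO_k$.

Let $\mathbf 1$ be the constant vector on $O$. Let $\mathbf v$ equal $1$ on the first $n/2$ groups and $-1$ on the others. These are orthogonal eigenvectors of $\mathcal J$, with eigenvalues $1-\kappa_w-\gamma g_0$ and $1-\kappa_w$. No eigenvalue exceeds $1-\kappa_w$, so the state is stable for every $\gamma\ge0$.

The row of $N\bar J$ belonging to a probe, restricted to $O$, is

$$
(pw/2-\gamma)\mathbf 1\pm(pw/2)\mathbf v,
$$

with the plus sign for $a$ and $b$ and the minus sign for $b'$. The $\mathbf v$ component of the response decays as $e^{-\kappa_ws}$. For $i\in a$ and $j\in b$ or $b'$, its contribution to Eq. (2) at $s>0$ is

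$$
\pm\Big(\frac{pw}{2}\Big)^2r_0\left[\chi_a\chi_0\,\frac{e^{-\kappa_ws}-e^{-s}}{1-\kappa_w}+\chi_a\chi_b\,\frac{e^{-\kappa_ws}}{2\kappa_w}\right].
$$

For negative lags, exchange $\chi_a$ and $\chi_b$. The $\mathbf 1$ component contributes equally for $b$ and $b'$. Integrating against $L_0$ gives

$$
D_{ij}=X\pm(pw/2)^2r_0\,h(\kappa_w)+S^f\chi_aW^*_{ij}+S^b\chi_bW^*_{ji}. \tag{6}
$$

The number $X$ contains all dependence on $\gamma$ and $\theta$. It is the same for both signs, and it does not depend on whether the two probes share an assembly.

*Step 3: failure.* For one of the two signs, the sum of the first two terms in Eq. (6) has magnitude at least $(pw/2)^2r_0|h(\kappa_w)|$. The other terms are $O(w)$, so this sum dominates for large $w$, uniformly in $\gamma$ and $\theta$.

If the sum is positive, keep the corresponding probes in separate assemblies. Their weak synapses then have $D_{ij}\ge2$. If it is negative, add their union as an assembly. Their strong synapses then have $D_{ij}\le-2$. By continuity these bounds hold with $1$ in place of $2$ for some fixed $x>0$ and all large $N$. The state is admissible for a large fixed $B$, and the required synapses exist with probability tending to $1$. Proposition 1(b) applies. ∎

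### F. Attractor Capacity

We now apply these results to assemblies that perform pattern completion. The storage scheme is that of Willshaw *et al.* [17], with inhibition arranged as by Xie *et al.* [18]. Define

$$
S^{(2)}=\int_0^\infty[L_0(s)+L_0(-s)]\,(s+\tfrac12)\,e^{-s}ds .
$$

This is the Poisson analogue of the second order coefficient $S^{cc}+S^{fb}$ of Ref. [10].

**Theorem 3.** *Fix $p_0$, exponentially decaying $L_0,L_1$, and $\alpha\in(0,1]$. Let $\phi(u)=e^u$, $\gamma=pw=3\log N$, $B=\log^3N$, $\rho=N^{-4}$, and*

$$
(\log N)^{3/\varepsilon}\le M\le N/\log^2N .
$$

*Draw $P=\lfloor N^2/16M^2\rfloor$ assemblies independently and uniformly among the sets of $M$ neurons. Each of the following holds with probability tending to $1$ as $N\to\infty$.*

*(a) Every assembly has an admissible state with bias $b=0$, whose rates are within $1/N$ of $1$ on the assembly and at most $N^{-2}$ elsewhere. A cue for it is obtained by selecting each member with probability $\alpha$, driving the selected neurons at rate $1/\alpha$, and silencing all others.*

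*(b) If $L_0$ is causal and Hebbian and $\theta=S^fw/2$, any given run on these $P$ states retains the structure. The retention time $e^{\Lambda^2}$ exceeds every power of $N$.*

*(c) If $S^{(2)}\ne0$, then for any given $\theta\in[-B,B]$, the resting run in any given one of these states loses the structure in a time polynomial in $N$.*

*Proof.* By Chernoff's bound, with probability tending to $1$ every neuron belongs to at most $N/8M$ assemblies. It then shares an assembly with at most $N/8$ neurons.

For a neuron $i$ and an assembly $\mathcal A$, the union of the other assemblies containing $i$ is independent of $\mathcal A$. If this union has size at most $N/8$, it meets $\mathcal A$ in more than $M/4$ neurons with probability at most $e^{-M/32}$ [19]. A union bound lets us assume that every neuron outside an assembly $\mathcal A$ shares an assembly with at most a quarter of $\mathcal A$.

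(a) Here $\bar J_{ij}=-\gamma(1-A_{ij})/M$. The map $u\mapsto\bar Je^u$ sends the box

$$
-1/N\le u_i\le0\quad(i\in\mathcal A),\qquad-4\log N\le u_i\le-2\log N\quad(i\notin\mathcal A)
$$

into itself. Indeed, a member of $\mathcal A$ receives mean input only from outsiders, whose rates sum to at most $1/N$. An outsider receives input between $-\gamma(1+1/N)$ and $-\frac34\gamma e^{-1/N}$. Brouwer's theorem gives a fixed point.

The matrix $\mathcal J$ vanishes on $\mathcal A\times\mathcal A$, so its squared Frobenius norm is at most $4\gamma^2/(MN)\to0$. The state is therefore admissible.

For the partial cue, Hoeffding's inequality [19] bounds every entry of $J^*(r^{\rm cue}-\mathbf 1_{\mathcal A})$ by $B^2M^{-1/2}$, simultaneously for all assemblies. Also $\|J^*(\mathbf 1_{\mathcal A}-\bar r)\|_\infty\le2B/N$. The sum of these bounds is less than $\delta$.

(b) This follows from Theorem 1, since $\Lambda\ge\log^3N$.

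(c) Let $h$ be the function (5) with all relative gains equal to $1$. It extends continuously to $h(1)=S^{(2)}$. Diagonalizing $\mathcal J$ in Eq. (2) gives

$$
\Phi_{ij}=(S^f+S^b)M\bar J_{ij}+M\big[\bar J\bar R^{1/2}\,h(I-\mathcal J)\,\bar R^{1/2}\bar J\big]_{ij}.
$$

The rows of $\bar J\bar R^{1/2}$ have squared norm at most $2\gamma^2/M$, and $\|\mathcal J\|\to0$. Therefore

$$
D_{ij}=-\theta+S^{(2)}\gamma^2f_{ij}+o(\gamma^2),
$$

where $f_{ij}$ is the fraction of the active assembly $\mathcal A$ that shares an assembly with neither $i$ nor $j$. We have $f_{ij}=0$ if $i$ or $j$ is in $\mathcal A$, and $f_{ij}\ge\frac12$ otherwise. With probability tending to $1$, both strong and weak synapses occur in each of these two classes. Put $\theta_0=S^{(2)}\gamma^2/4$.

- Suppose $S^{(2)}>0$. If $\theta\le\theta_0$, weak synapses between outsiders grow. Otherwise strong synapses in $\mathcal A$ decay.
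- Suppose $S^{(2)}<0$. If $\theta\ge\theta_0$, strong synapses between outsiders decay. Otherwise weak synapses onto $\mathcal A$ grow.

In each case the margin is of order $\gamma^2$, and Proposition 1(b) applies. ∎

To leading order the acausal window of Ref. [10] is $(\tau-|s|)e^{-|s|/\tau}$, with $\tau=6$ in our units. It has $S^{(2)}=(3\tau-1)/(1+1/\tau)^3>0$. Since $S^{(2)}$ vanishes on odd windows, part (c) covers every fixed mixture with a nonzero acausal component.

### G. Spiking Inhibition

Remove $\gamma$ from Eq. (1) and add $M$ inhibitory Poisson neurons. Each projects with fixed weight $-\gamma/M$ to every excitatory neuron and $-\Gamma/M$ to every inhibitory neuron. Each receives weight $\Gamma/M$ from every excitatory neuron.

A state now consists of an admissible $\bar u$ and a common inhibitory input, with the biases that make them a fixed point. The inhibitory gain function need not be exponential. At this input it must satisfy the bounds (A1) and (A2) and have slope $\bar g_{\rm inh}\ge1/B$.

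**Corollary 1.** *For a suitable absolute constant $C$ and $\Gamma=B^C$, Theorem 1 holds for this network, after adjusting $C_0$, $\varepsilon$ and $M_0$.*

The proof is in Methods, Section IV E.

## III. Discussion

### A. Why the Gain Function Matters

A Poisson neuron injects noise in proportion to $\phi$ and responds in proportion to $\phi'$. The ratio $\phi/\phi'$ thus acts as a local temperature. Linear fluctuations with symmetric couplings are reversible at uniform temperature, but generally not otherwise; see Ref. [20] for a recent network formulation. A related property of exponential firing underlies neural sampling [21].

Only exponential gain keeps this temperature uniform in every state. The causal window then ignores the collective fluctuations and registers only the asymmetry of the individual connection, as in Eq. (4). Equalizing the rates by homeostasis also equalizes $\phi/\phi'$, which is why the second condition does not arise in Ref. [10]. Exponential escape rates have been used successfully to fit cortical pyramidal cells [22]. Our results suggest a function for this form: it allows timing-based maintenance to coexist with rate-based recall.

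### B. Scope

Our neurons have no reset or refractory period, and all synapses share one filter. The theorems therefore do not cover the integrate-and-fire network of Ref. [10]. We assume a trained network and prove local stability or instability. We do not follow the weights after they leave the trained neighborhood, and we do not treat synaptic turnover [23].

The near balance of potentiation and depression remains an assumption. The bounds on the learning rate and on the frequency of recall are polynomial in $M/\rho$ and are not optimized. Finally, exact oddness and exact exponential gain are required for retention at *all* coupling strengths. In a given network, Proposition 1 tolerates any departure that changes $D_{ij}$ by less than its margin.

## IV. Methods

### A. Conventions and regular fixed points

The letter $C$ denotes absolute constants that may change between occurrences and do not depend on $C_0$ or $\varepsilon$. We write $O^*(x)$ for a quantity bounded by $\Lambda^Cx$. We choose $C_0$ large, then $\varepsilon$ small, then $M_0$ large. In particular $O^*(M^{-1/2})\ll\delta$. Below, $K$ always lies between $B$ and $B^C$.

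An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(C\Lambda^2-\Lambda^3)$. This property survives intersections of $e^{C\Lambda^2}$ events, which covers all neurons, states and epochs.

We use Hoeffding's inequality [19] and two martingale inequalities.

- A martingale started at $0$, with jumps at most $a$ and predictable variation at most $V$, exceeds $x$ in absolute value with probability at most $2e^{-x^2/2(V+ax)}$ [24]. It is thus $O^*(\sqrt V+a)$ w.o.p.
- Martingale differences satisfy $\|\sum d_k\|_n\le n(\sum\|d_k\|_n^2)^{1/2}$ for $n\ge2$ [25].

Call a fixed point $u^\circ=b+J\phi(u^\circ)$ *$K$-regular* if (A1) and (A2) hold with $K$ in place of $B$ and $\rho/K$ in place of $\rho$, and

$$
M|H_{ij}(s)|\le Ke^{-s/K}\qquad\text{for all }i,j\text{ and }s\ge0 .
$$

The matrix $J$ need not be symmetric. Write $E(s)=e^{-s}$, and let $*$ denote convolution on $[0,\infty)$. The power series for $H$ gives

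$$
H=EJ+JG(E*H)=EJ+(E*H)GJ,\qquad U(s):=e^{s(JG-I)}=E(s)I+(E*H)(s)G. \tag{7}
$$

At a regular fixed point it follows that $\|U(s)\|_{\infty\to\infty}\le K^Ce^{-s/K}$.

**Lemma 1.** *An admissible state is $B^C$-regular for $\bar J$.*

*Proof.* We have

$$
\bar H(s)=e^{-s}\bar J+\bar J\bar G^{1/2}k_s(\mathcal J)\bar G^{1/2}\bar J,\qquad k_s(\lambda)=\int_0^se^{-(s-\sigma)-(1-\lambda)\sigma}d\sigma .
$$

By (A3), $\|k_s(\mathcal J)\|\le se^{-s/B}$. Each row of $\bar J\bar G^{1/2}$ has squared norm at most $B^4/M$. Apply the Cauchy–Schwarz inequality. ∎

### B. Random dilution

**Lemma 2.** *Let $\bar u$ be $K$-regular for $\bar J$. Suppose the entries of $J^*-\bar J$ are at most $K/M$ in magnitude, and its off-diagonal entries are centered and independent across unordered pairs. Then w.o.p. the following holds for all $J$ with $M|J_{ij}-J^*_{ij}|\le\delta$.*

*There is a $K^C$-regular fixed point $u^\circ$ for $J$, with the same bias and with $\|u^\circ-\bar u\|_\infty\le K^C\delta$. Writing $\Delta=J-\bar J$, we have for $i\ne j$*

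$$
\int_0^\infty\big|c_{ij}(s)-\bar c_{ij}(s)-\bar\chi_iM\Delta_{ij}e^{-s}\big|\,ds\le K^C\delta. \tag{8}
$$

*Proof.* Use the matrix norm

$$
|X|=M\max_{i\ne j}|X_{ij}|+\sqrt M\max_i|X_{ii}| .
$$

If $V$ is diagonal with $|V_{kk}|\le d\,\bar r_k$, then (A1) gives $|XVY|\le5Kd\,|X|\,|Y|$.

*Concentration.* We claim that w.o.p.

$$
\|\Delta\bar r\|_\infty,\ |\Delta\bar G\bar J|,\ |\bar J\bar G\Delta|,\ |\Delta\bar G\Delta|,\ |\Delta\bar R\bar J^{\mathsf T}|,\ |\Delta\bar R\Delta^{\mathsf T}|\ \le K^C\delta. \tag{9}
$$

First take $J=J^*$. Apart from the terms $k=i,j$, an off-diagonal entry of each product is a sum over $k$ of independent centered terms bounded by $K^3\bar r_k/M^2$. Since $\sum\bar r_k^2\le K^2M$, Hoeffding's inequality bounds the entry by $O^*(M^{-3/2})$. The diagonal entries are $O^*(1/M)$. The same argument gives $\|\Delta\bar r\|_\infty=O^*(M^{-1/2})$. Passing from $J^*$ to $J$ changes each quantity by at most $K^C\delta$, which proves Eq. (9).

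*Response.* Let $G$ be diagonal with $|G_{kk}-\bar g_k|\le\delta_1\bar r_k$, where $\delta\le\delta_1\le K^C\delta$. Put $H(s)=e^{s(JG-I)}J$ and $\Xi=H-\bar H-E\Delta$. Then $\Xi(0)=0$ and

$$
\Xi'=(JG-I)\Xi+\Psi,\qquad\Psi=J(G-\bar G)(\bar H+E\Delta)+\Delta\bar G\bar H+E\,J\bar G\Delta .
$$

Equations (7) and (9) give $|\Psi(s)|\le K^C\delta_1e^{-s/K}$. They also give $\Xi=E*\Psi+(E*H)G*\Psi$. The finite quantity $x(t)=\sup_{s\le t}e^{s/2K}|\Xi(s)|$ therefore satisfies $x\le K^C\delta_1(1+x)$. Hence

$$
|\Xi(s)|\le K^C\delta_1e^{-s/2K}. \tag{10}
$$

By Eq. (7), $\|U(s)\|_{\infty\to\infty}\le K^Ce^{-s/2K}$. Since $H=UJ$, all entries of $MH(s)$ obey a bound of the same form.

*Fixed point.* Taking $G=\bar G$ shows that $\|(I-J\bar G)^{-1}\|_{\infty\to\infty}\le K^C$. The equation for $v=u^\circ-\bar u$ is

$$
v=(I-J\bar G)^{-1}\big\{\Delta\bar r+J[\phi(\bar u+v)-\bar r-\bar Gv]\big\}.
$$

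By (A2) and Eq. (9), the right side is a contraction of a sup-norm ball of radius $K^C\delta$. At its fixed point, $G=\operatorname{diag}\phi'(u^\circ)$ is covered by the preceding step. This proves regularity.

*Covariance.* Insert $H=\bar H+E\Delta+\Xi$ into Eq. (2). Replacing $R$ and $\chi$ by $\bar R$ and $\bar\chi$, and dropping $\Xi$, costs $K^C\delta$ in $L^1(ds)$. Inside the integral, the remaining terms that contain $\Delta$ are multiples of $\Delta\bar R\bar H^{\mathsf T}$, $\bar H\bar R\Delta^{\mathsf T}$ and $\Delta\bar R\Delta^{\mathsf T}$. Equations (7) and (9) bound their contributions by $K^C\delta$. Only the term $\bar\chi_iM\Delta_{ij}e^{-s}$ survives. ∎

### C. The drift of a single synapse

Let $Y_{ij}$ be the sum of $L(s)$ over the spike pairs at synapse $j\to i$ that are completed in a given epoch. Before clipping, the weight changes by $\eta Y_{ij}$.

We stop the process if it leaves the neighborhoods used below, and show that w.o.p. this never occurs. In particular there is no explosion. Until stopping, each intensity is $O^*(1)$ and their sum is $O^*(M)$. By Poisson domination, w.o.p. each neuron emits $O^*(1)$ spikes per unit time, and the network emits $O^*(1)$ spikes in any interval of length $1/M$. Consequently,

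$$
\text{no weight moves by more than }O^*(\eta T)\le M^{-3}\text{ within an epoch.} \tag{11}
$$

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. Let an epoch start at time $0$, and let $u^\circ$ be $K$-regular for $J=J(0)$. Suppose one of the following holds:*

- *there is no cue, $\|u(0)-u^\circ\|_\infty\le K^{-C_1}$, and $t_0=0$;*
- *there is a cue with $\|J(r^{\rm cue}-r)\|_\infty\le\frac12K^{-C_1}$, $\|u(0)\|_\infty\le K^2$, and $t_0=\Lambda$.*

*Then w.o.p., for $t_0\le t\le T$ and all $i\ne j$,*

$$
\|u(t)-u^\circ\|_\infty\le K^{-2}e^{-(t-t_0)/2K}+O^*(M^{-1/2}), \tag{12}
$$

$$
Y_{ij}=\frac{Tr_ir_j}{M}\Big(-\theta+\int L_0\,c_{ij}+O^*(M^{-1/2})\Big). \tag{13}
$$

*Proof.* Put $v=u-u^\circ$, $\ dm_k=dy_k-\nu_k\,dt$, and $q=\nu-r-Gv$.

*Step 1: confinement.* If there is a cue, integrating Eq. (1) and using the martingale inequality gives $v(t_0)=J(r^{\rm cue}-r)+O^*(M^{-1/2})$. So in either case $\|v(t_0)\|_\infty\le K^{-C_1}$. Afterwards,

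$$
dv=(JG-I)v\,dt+J\,dm+Jq\,dt+(J(t-)-J)\,dy. \tag{14}
$$

Stop when $\|v\|_\infty$ exceeds $K^{-C_2}$, for a large absolute $C_2$. Until then $|q_k|\le Kr_k\|v\|_\infty^2$. By Eq. (11), the last term of Eq. (14) contributes $O^*(M^{-2})$ to $v$.

For fixed $t$, each component of $\int_{t_0}^tH(t-s)\,dm(s)$ is the terminal value of a martingale whose jumps and predictable variation are both $O^*(1/M)$. It is therefore $O^*(M^{-1/2})$ w.o.p. Apply this on a time grid of spacing $1/M$. Between grid points the integral changes by $O^*(1/M)$, by the spike count bound. Variation of constants now gives

$$
\|v(t)\|_\infty\le K^{C-C_1}e^{-(t-t_0)/K}+O^*(M^{-1/2})+\frac1{2K}\int_{t_0}^te^{-(t-s)/K}\|v(s)\|_\infty\,ds .
$$

Gronwall's inequality bounds $\|v(t)\|_\infty$ by $K^{C-C_1}e^{-(t-t_0)/2K}+O^*(M^{-1/2})$. For large $C_1$ the stopping threshold is never reached, and Eq. (12) follows.

From time $t_1=t_0+2K\Lambda$ onward we thus have $v=O^*(M^{-1/2})$, and

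$$
\nu_k=r_k\big(1+O^*(M^{-1/2})\big). \tag{15}
$$

We modify the process so that, from the first failure of any bound established so far, each neuron fires at the constant rate $r_k$. W.o.p. this changes nothing. In the modified process Eq. (15) holds surely for $t\ge t_1$, so we may use it inside expectations.

*Step 2: expansion of the intensities.* Put $\ell=K\Lambda^2$. Truncating $L$ and $H$ at lag $\ell$ causes errors $O^*(e^{-\Lambda^2})$ per unit time. These are negligible because $\rho\ge e^{-\Lambda}$. Define

$$
\xi(t)=\int_{t-\ell}^tH(t-s)\,dm(s).
$$

For $t\ge t_1+\ell$, Eq. (14) gives

$$
v(t)=\xi(t)+\int_0^\ell H(\sigma)q(t-\sigma)\,d\sigma+O^*(M^{-2}).
$$

Hence $v=\xi+O^*(1/M)$, and $q_k=\frac12\phi''(u^\circ_k)\xi_k^2+O^*(r_kM^{-3/2})$. Substituting once more, we obtain for $t\ge t_1+2\ell$

$$
\tilde\nu_i:=\nu_i-r_i=g_i\xi_i+r_iQ_i+O^*(r_iM^{-3/2}). \tag{16}
$$

Here $Q_i(t)$ is a sum and integral of the squares $\xi_k(t-\sigma)^2$, $0\le\sigma\le\ell$. Its coefficients are determined at time $0$ and have total absolute mass $O^*(1)$.

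*Step 3: reduction to a time integral.* Let $\mathcal T=[t_1+3\ell,T]$. Up to boundary terms $O^*(1)$,

$$
Y_{ij}=\iint_{\mathcal T^2}L(t-s)\,dy_i(t)\,dy_j(s).
$$

Write $dy_k=r_k\,dt+\tilde\nu_k\,dt+dm_k$. Call an error *negligible* if it is $O^*(Tr_ir_jM^{-3/2})$. Errors $O^*(\sqrt T)$ are negligible, since $\sqrt T=T\rho^2M^{-3/2}$.

In any term containing $r_i\,dt$ or $r_j\,ds$, the window integrates to $-\theta/M$. By Eq. (15), these terms sum to $-\theta Tr_ir_j/M$ up to a negligible error. Among the other terms, those with $dm$ at the later time are martingales with integrands $O^*(1)$. They are $O^*(\sqrt T)$ w.o.p.

The remaining terms have $\tilde\nu$ at the later time. Those in which $i$ is later give, up to $O^*(1)$,

$$
\int_{\mathcal T}\tilde\nu_i(t)\Big[Z_j(t)+\int_0^\ell L(s)\tilde\nu_j(t-s)\,ds\Big]dt,\qquad Z_j(t)=\int_{t-\ell}^tL(t-s)\,dm_j(s).
$$

We have $\int_{\mathcal T}|Z_j|\,dt=O^*(r_jT)$ w.o.p. By Eq. (16), this expression differs negligibly from $\int_{\mathcal T}F(t)\,dt$, where

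$$
F(t)=\big(g_i\xi_i(t)+r_iQ_i(t)\big)Z_j(t)+g_ig_j\int_0^\ell L(s)\,\xi_i(t)\,\xi_j(t-s)\,ds .
$$

*Step 4: conditional expectations.* Let $\mathbb E'$ denote expectation given the past at time $t-2\ell$. The martingales $m_k$ are orthogonal, with predictable variations $\int\nu_k$. Equation (15) therefore gives

$$
\mathbb E'\,\xi_i(t)Z_j(t)=r_j\int_0^\infty L(s)H_{ij}(s)\,ds+O^*(r_jM^{-3/2}),
$$

$$
\mathbb E'\,\xi_i(t)\xi_j(t-s)=\int_0^\infty\big[H(\sigma+s)RH(\sigma)^{\mathsf T}\big]_{ij}d\sigma+O^*(M^{-3/2}).
$$

The term $Q_iZ_j$ needs care, since a bound on its absolute value would be as large as the drift itself. On $[t-2\ell,t]$, let $X=\sum_l\int\alpha_l\,dm_l$ and $Z=\int\omega\,dm_j$ be the martingales with terminal values $\xi_k(t-\sigma)$ and $Z_j(t)$. Their integrands are nonrandom under $\mathbb E'$, with $\alpha_l=O^*(1/M)$ and $\omega=O^*(1)$. Itô's formula gives

$$
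\mathbb E'X_t^2Z_t=\mathbb E'\int\Big[Z_s\sum_l\alpha_l^2\nu_l+(2X_s\alpha_j+\alpha_j^2)\,\omega\,\nu_j\Big]ds .
$$

By Eq. (15), $\sum_l\alpha_l^2\nu_l$ differs from the nonrandom quantity $\sum_l\alpha_l^2r_l$ by $O^*(M^{-3/2})$. Also $\mathbb E'Z_s=0$, $\ \mathbb E'|Z_s|=O^*(r_j)$ and $\mathbb E'|X_s|=O^*(M^{-1/2})$. Both terms are thus $O^*(r_jM^{-3/2})$, and so is $\mathbb E'Q_iZ_j$. Comparison with Eq. (2) yields

$$
\mathbb E'F(t)=\frac{r_ir_j}{M}\Big(\int_0^\infty L(s)c_{ij}(s)\,ds+O^*(M^{-1/2})\Big).
$$

*Step 5: averaging.* Cut $\mathcal T$ into blocks of length $2\ell$, and integrate $F(t)-\mathbb E'F(t)$ over each block. The integrals over even blocks form a martingale difference sequence, as do those over odd blocks.

Take $n=\Lambda^3$. Since $F$ is a polynomial of degree at most three in stochastic integrals over a window of length $2\ell$, Poisson domination bounds the $L^n$ norm of each block integral by $O^*(1)$. Their sum has $L^n$ norm $O^*(\sqrt T)$. By Markov's inequality it is $O^*(\sqrt T)$ w.o.p.

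The terms in which $j$ is later are treated in the same way and supply the negative lags. Replacing $L$ by $L_0$ in $\int Lc_{ij}$ costs $O^*(1/M)$. This proves Eq. (13). ∎

### D. Proof of Proposition 1

Apply Lemmas 1 and 2 to every state of the repertoire, and proceed by induction over epochs. Suppose an epoch starts with all weights within $\delta$ of $W^*$. Lemma 2 supplies a regular fixed point for the current weights within $B^C\delta$ of the current state $\bar u$.

The hypotheses of Lemma 3 hold when $C_0$ is large. If there is no cue, Eq. (12) shows that the previous epoch ended within $B^C\delta$ of $\bar u$. If there is a cue, then

$$
J(r^{\rm cue}-r)=J^*(r^{\rm cue}-\bar r)+(J-J^*)(r^{\rm cue}-\bar r)+J(\bar r-r)
$$

has norm at most $B^C\delta$. Equation (12) then gives the second requirement of retention during this epoch.

Now $M\Delta_{ij}$ is within $\delta$ of $W^*_{ij}-pwA_{ij}$. Equations (8) and (13) therefore give

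$$
\Big|\frac{M\,Y_{ij}}{Tr_ir_j}-D_{ij}\Big|\le\frac1{2B},\qquad r_i,r_j\ge\frac{\rho}{2} .
$$

If $|D_{ij}|\ge1/B$, the unclipped increment has the sign of $D_{ij}$ and magnitude at least $\eta T\rho^2/(8BM)=T/t_*$.

(a) Let $d$ be the distance of a weight from its trained value at the start of the epoch. If $d>M^{-3}$, Eq. (11) shows that no clipping occurs, so $d$ falls by at least $T/t_*$. If $d\le M^{-3}$, the distance stays below $2M^{-3}$ throughout the epoch. This closes the induction. Every distance stays below $\delta$, and is at most $3M^{-3}$ from time $t_*$ onward.

(b) Clipping at the trained boundary can only increase the offending weight's distance from that boundary. The opposite boundary is out of reach because $\delta+M^{-3}<w$. So long as all weights remain within $\delta$ of $W^*$, this distance grows by at least $T/t_*$ per epoch. It cannot do so until time $t_*$, and $t_*<e^{\Lambda^2}$ in a resting run. ∎

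### E. Proof of Corollary 1

Lemmas 2 and 3 use neither symmetry nor a common gain function. It therefore suffices to show that the extended state is regular and that $\Phi_{ij}$ is small for excitatory pairs.

Let $\bar H$ be the response in the original network, which is $K$-regular by Lemma 1. In the extended mean network, consider the response to a spike of neuron $k$. Let $x(s)$ be its excitatory part, and let $\Gamma\zeta(s)$ be the common value of its inhibitory components. Then

$$
x'=-x+\frac{pw}{M}A\bar Gx-\gamma\Gamma\bar g_{\rm inh}\zeta\,\mathbf 1,\qquad
\zeta'=-(1+\Gamma\bar g_{\rm inh})\zeta+\frac{\bar g^{\mathsf T}x}{M},\qquad\zeta(0)=\pm\frac1M ,
$$

with the plus sign when $k$ is excitatory. The vector $\tilde x=x-\gamma\zeta\mathbf 1$ satisfies $\tilde x'=-\tilde x+\bar J\bar Gx$. Its initial value is column $k$ of $\bar J$ if $k$ is excitatory, and zero otherwise. Set $\bar H_{\cdot k}=0$ for inhibitory $k$, and put $E_\Gamma(s)=e^{-(1+\Gamma\bar g_{\rm inh})s}$. Then

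$$
x=\bar H_{\cdot k}+\gamma(\bar H\bar g)*\zeta+\gamma\zeta\mathbf 1,\qquad
\zeta=\frac{\pm E_\Gamma+E_\Gamma*(\bar g^{\mathsf T}x)}{M}.
$$

Use the $L^1$ and $L^\infty$ norms with weight $e^{s/2K}$, first on finite intervals. The kernel $E_\Gamma$ has norms at most $B/\Gamma$ and $1$, respectively. In either norm,

$$
\|\zeta\|\le\frac{\|E_\Gamma\|}{M}+\frac{K^C}{\Gamma}\Big(\frac1M+\|\zeta\|\Big).
$$

When $\Gamma$ is a large power of $B$, both $\zeta$ and $x_i-\bar H_{ik}$ therefore have $L^\infty$ norm at most $K^C/M$ and $L^1$ norm at most $K^C/(\Gamma M)$.

The first bound shows that the extended state is $(\Gamma K)^C$-regular. Inserting both bounds into Eq. (2) shows that $\bar c_{ij}$ changes by at most $K^C/\Gamma$ in $L^1$ for excitatory $i,j$. Hence $|\Phi_{ij}|\le1/(2B)$ for large $\Gamma$. Equation (4) holds up to this error, and the argument of Section IV D applies with half the margin. ∎
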